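\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{problem}{Problem}

\newcommand{\smin}{\sigma_{\min}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\Ran}{\operatorname{Ran}}

\begin{document}

\title[How well--conditioned can a nearby matrix be?]{How well--conditioned can\\ a nearby matrix be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $\delta>0$. We prove that every complex $n\times n$ matrix of operator norm at most $1$ lies within distance $\delta$ of a matrix whose eigenvectors all have condition number at most $(3^{1/4}/\sqrt{2\pi}+o(1))\sqrt n/\delta$, as $n\to\infty$. The constant, which comes from the triangular lattice, is optimal: to first order, no matrix is harder to regularize than the zero matrix. For fixed $\delta$ we also find the sharp constants for the Schatten $p$--norms with $p\ge2$, including the Frobenius norm, and for the distance to the matrices with a multiple eigenvalue.
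\end{abstract}

\maketitle

\section{Introduction and Result}

Let $x$ be an eigenvector of $A\in\C^{n\times n}$ with eigenvalue $\lambda$. Its sensitivity to perturbations of $A$ is measured by the condition number (see \cite{VanLoan})
\begin{equation}\label{eq:schur}
\kappa_x(A)=\frac1{\smin(B-\lambda\,\Id)},\qquad\text{where}\quad
U^HAU=\begin{pmatrix}\lambda&*\\0&B\end{pmatrix}
\end{equation}
and $U$ is a unitary matrix with first column parallel to $x$. We put $\kappa(A)=\max_x\kappa_x(A)$. This number is infinite exactly when $A$ has a multiple eigenvalue. The distance from $A$ to the set of such matrices, in the operator norm, is the \emph{Wilkinson distance} $W(A)$. We write $\sigma_1\ge\dots\ge\sigma_n$ for singular values and $\|A\|_p$ for their $\ell^p$ norm. Thus $\|A\|_2$ is the Frobenius norm and $\|A\|=\|A\|_\infty$ is the operator norm.

Beltr\'an, B\'etermin, Grabner and Steinerberger \cite{BBGS} determined the smallest possible value of $\kappa(A)\|A\|_p$ for $p=2$ and $p=\infty$. It is $(c_p+o(1))\,n^{1/2+1/p}$, where
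\[
c_\infty=\frac{3^{1/4}}{\sqrt{2\pi}},\qquad c_p=\left(\frac2{p+2}\right)^{1/p}c_\infty ,
\]
and it is attained, to first order, by a diagonal matrix whose entries are the points of a triangular lattice in a disk. By scaling, this describes the best conditioned matrix in a ball centered at $0$. An algorithm that is allowed a backward error $\delta$ may replace its input by any matrix in the ball of radius $\delta$ centered at that input. This suggests moving the center.

\begin{problem}
Does every ball of matrices contain one that is as well conditioned as the best matrix in the ball of the same radius about $0$, or can a non--normal center force a worse condition number?
\end{problem}

For a normal center one only has to move the eigenvalues onto a lattice. For a general center, separating the eigenvalues is not enough, and moving them with the eigenvectors held fixed may take a huge perturbation. Nevertheless, for a fixed relative radius, non--normality costs nothing to first order.

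\begin{thm}
Fix $\delta>0$ and $2\le p\le\infty$. As $n\to\infty$, with $A$ and $E$ ranging over $\C^{n\times n}$,
\begin{align*}
\sup_{\|A\|_p\le1}\ \inf_{\|E\|_p\le\delta}\kappa(A+E)&=\big(c_p+o(1)\big)\,\frac{n^{\frac12+\frac1p}}{\delta},\\
\inf_{\|A\|_p\le1}\ \sup_{\|E\|_p\le\delta}W(A+E)&=\left(\frac1{2c_p}+o(1)\right)\frac{\delta}{n^{\frac12+\frac1p}} .
\end{align*}
For each $A$ a single $E$ achieves both bounds, and $A=0$ is asymptotically extremal in both formulas.
\end{thm}

The earlier bounds for arbitrary centers that we know of are of larger order in $n$. Armentano, Beltr\'an, B\"urgisser, Cucker and Shub \cite[Theorem 2.14]{armen} show that a Gaussian perturbation of operator norm about $\delta$ makes the root mean square of the numbers $\kappa_x$ at most of order $n/\delta$. Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS} and Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS} bound the condition number of the eigenbasis and the eigenvalue gaps after such a perturbation. This effect, known as pseudospectral shattering, makes $\kappa$ and $1/W$ polynomial in $n/\delta$. Colbrook \cite{Colbrook} recently reached $O((n/\delta)^{20/3})$ with a deterministic algorithm. These results come with efficient constructions and allow $\delta$ to depend on $n$. Ours is an existence statement, and its error term depends on $\delta$. We do not know whether the constants remain valid when $\delta$ tends to $0$ quickly with $n$, although Lemma~\ref{lem:crude} below gives $\kappa(A+E)\le\sqrt{8n}/\delta$ with $\|E\|\le\delta$ for all $A$, $n$ and $\delta$.

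The Theorem follows from a statement in which one perturbation serves all the norms at once. Let
\[
\nu_p=\left(\frac{2n}{p+2}\right)^{1/p},\qquad \nu_\infty=1 .
\]
To first order, $\nu_p$ is the $p$--norm of the lattice matrix of \cite{BBGS} when its entries fill the unit disk.

\begin{proposition}
Let $A_n\in\C^{n\times n}$ satisfy $\sum_j(\sigma_j(A_n)-R)_+=o(n)$ for some fixed $R>0$. Then there are matrices $E_n$ with $\|E_n\|_p\le(1+o(1))\,\nu_p$ for all $2\le p\le\infty$ and
\[
\kappa(A_n+E_n)\le(c_\infty+o(1))\sqrt n,\qquad
W(A_n+E_n)\ge\frac{1-o(1)}{2c_\infty\sqrt n}.
\]
\end{proposition}

The proof rests on a packing argument. An eigenvalue $\lambda_i$ with spectral projection $\Pi_i$ has condition number $\kappa_i=\|\Pi_i\|$, and its component of a small pseudospectrum has area roughly proportional to $\kappa_i^2$ (see \cite[Lemma 3.2]{BKMS}). We spend almost the whole perturbation on making the sum of the $\kappa_i^2$ per unit area at most about $n/\pi$, its value for the lattice matrix. We then show that the eigenvalues can be rearranged into patches of triangular lattices of various sides, with nearly orthogonal eigenvectors for nearby eigenvalues, at a negligible cost in the operator norm.

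Several tools are borrowed. Colbrook \cite{Colbrook} uses the logarithm of the discriminant minus a Frobenius penalty as a potential, and studies it along rank--one lines with Jensen's formula and Koebe's theorem. Lemmas~\ref{lem:crude} and~\ref{lem:first} use the same devices. The argument that keeps a maximum of a polynomial away from its zeros comes from the work on complex planks of Ortega-Moreno \cite{OM} and of Glazyrin, Karasev and Polyanskii \cite{GKP}. In Lemma~\ref{lem:random} we test a triangular array against the Hilbert matrix, as Kwapie\'n and Pe\l czy\'nski do in \cite{KP}.

\section{Proofs}

We deduce the Theorem from the Proposition in Section~\ref{sec:thm}. Four lemmas are proved in Section~\ref{sec:lemmas} and combined in Section~\ref{sec:prop}.

Projections need not be orthogonal, and $D(z,r)$ is the open disk with center $z$ and radius $r$. We use Weyl's inequality \cite[Chapter II]{Bhatia} in the following form. If the eigenvalues of a matrix are ordered by decreasing modulus, $\gamma_1\ge\dots\ge\gamma_n\ge0$, and $f(e^t)$ is convex and nondecreasing, then
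\begin{equation}\label{eq:weyl}
\sum_j\gamma_jf(|\lambda_j|)\le\sum_j\gamma_jf(\sigma_j).
\end{equation}
Moreover, if $A=\sum_j\lambda_j\Pi_j$ has distinct eigenvalues and $x$ is the eigenvector for $\lambda_i$, then
\begin{equation}\label{eq:reduced}
\kappa_x(A)\le\Big\|\sum_{j\ne i}\frac{\Pi_j}{\lambda_i-\lambda_j}\Big\|.
\end{equation}
Indeed, the sum is the constant Laurent coefficient of $(z-A)^{-1}$ at $\lambda_i$, so in the basis of \eqref{eq:schur} its lower right block is $(\lambda_i-B)^{-1}$.

\subsection{Proof of the Theorem}\label{sec:thm}

\begin{proof}
First let $A=0$. Suppose that $\|E\|_p\le\delta$, and let $g$ be the smallest distance between two of the eigenvalues $z_1,\dots,z_n$ of $E$. By \eqref{eq:schur}, $\kappa(E)\ge1/g$. Replacing two diagonal entries of a Schur form by their mean shows that $W(E)\le g/2$. By \eqref{eq:weyl} and the packing inequality of \cite[Proposition]{BBGS}, whose proof includes $p=\infty$,
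\[
\delta\ge\|(z_1,\dots,z_n)\|_p\ge(c_p-o(1))\,n^{\frac12+\frac1p}\,g .
\]
This proves one inequality in each formula.

For the converse inequalities, take any matrices $A_n$ with $\|A_n\|_p\le1$ and fix $\varepsilon>0$. It suffices to show that every subsequence has a further subsequence along which both bounds are achieved up to a factor $1+2\varepsilon$. The Proposition applies along subsequences, since the missing terms can be taken to be zero. Put $s_n=(1+2\varepsilon)\nu_p/\delta$. We claim that, along a subsequence, there are matrices $A_n'$ that satisfy the hypothesis of the Proposition and $\|A_n'-s_nA_n\|_p\le\varepsilon\nu_p$.

For $p=\infty$ take $A_n'=s_nA_n$. For $p<\infty$ the singular values $\sigma_j$ of $s_nA_n$ satisfy $\sum\sigma_j^p=O(n)$. Along a subsequence their empirical distributions therefore converge weakly to a probability measure $\mu$ with finite $p$-th moment. Choose $R$ with $\int(t-R)_+^p\,d\mu<2\varepsilon^p/(p+2)$. For each fixed $T$ and all large $n$ we then have
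\[
\sum_{\sigma_j\le T}(\sigma_j-R)_+^p\le\varepsilon^p\nu_p^p,
\]
so the same holds for some sequence $T=T_n\to\infty$. Obtain $A_n'$ from $s_nA_n$ by lowering to $R$ the singular values in $(R,T_n]$. The singular values above $T_n$ have sum $O(nT_n^{1-p})=o(n)$, and the claim follows.

Apply the Proposition to $A_n'$ and define $E$ by $s_n(A_n+E)=A_n'+E_n$. Then $\|E\|_p\le(1+\varepsilon+o(1))\nu_p/s_n\le\delta$ for large $n$. Finally,
\[
\kappa(A_n+E)=s_n\,\kappa(A_n'+E_n),\qquad W(A_n+E)=W(A_n'+E_n)/s_n,
\]
and $s_nc_\infty\sqrt n=(1+2\varepsilon)\,c_p\,n^{1/2+1/p}/\delta$.
\end{proof}

\subsection{Four Lemmas}\label{sec:lemmas}

The first lemma shows that a penalty on the Frobenius norm controls the other norms as well.

\begin{lemma}\label{lem:max}
Let $\Phi\not\equiv-\infty$ be a plurisubharmonic function on $\C^{n\times n}$ such that $\Phi(E)\le\sum_j\gamma_j\log(1+\sigma_j(E))+\mathrm{const}$, where $\gamma_j\ge0$. Then $\Phi(E)-\frac12\|E\|_2^2$ attains its maximum, and every maximizer satisfies
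\[
\sum_{j\le k}\sigma_j(E)^2\le\sum_{j\le k}\gamma_j,\qquad 1\le k\le n .
\]
\end{lemma}

\begin{proof}
The function is upper semicontinuous and tends to $-\infty$ at infinity, so it has a maximizer $E$. We may assume $E\neq0$. Write $E=E'+E''$, where $E'$ consists of the first $k$ terms of a singular value decomposition. Put $t_0=\|E'\|_2$ and $\gamma=\sum_{j\le k}\gamma_j$. The function $g(t)=\Phi(E''+tE'/t_0)$ is subharmonic on $\C$, and $g(t)-|t|^2/2$ is maximal at $t_0$. Only $k$ singular values can grow with $t$, so $g(t)\le\gamma\log(1+|t|)+\mathrm{const}$. Since $m(r)=\max_{|t|=r}g(t)$ is convex in $\log r$, it follows that $m(r)-\gamma\log r$ is nonincreasing. Hence $m(r)-r^2/2$ is strictly decreasing for $r>\sqrt\gamma$, and $t_0\le\sqrt\gamma$.
\end{proof}

The next lemma has the right order of magnitude but not the right constant. We will apply it to only $o(n)$ eigenvalues. With $P=\Id$ and $\mathcal Z=\emptyset$, part (b) and \eqref{eq:reduced} give the bound $\sqrt{8n}/\delta$ mentioned in the introduction.

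\begin{lemma}\label{lem:crude}
Let $P$ be a projection of rank $r\geq1$ that commutes with $M$. Let $\mathcal Z\subset\C$ be finite, $\eta>0$, and $\varepsilon=\eta/\sqrt{2r+\#\mathcal Z}$. There is a matrix $F=PFP$ with $\|F\|\le\eta$ such that $M+F$ has distinct eigenvalues $\lambda_1,\dots,\lambda_r$ on $\Ran P$. If $P=\sum_i\Pi_i$ is the corresponding decomposition into rank--one projections and $\kappa_i=\|\Pi_i\|$, then:
\begin{enumerate}
\item[(a)] $|z-\lambda_i|\ge\varepsilon\kappa_i/4$ for every $z\in\mathcal Z\cup\{\lambda_j:j\ne i\}$;
\item[(b)] $\|\sum_{j\ne i}\Pi_j/(\lambda_i-\lambda_j)\|\le2/\varepsilon$;
\item[(c)] if $0<\tau\le\varepsilon/2$ and $|z-\lambda_i|\ge4\tau\kappa_i$ for all $i$, then $\|\sum_i\Pi_i/(z-\lambda_i)\|\le1/\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a reduced singular value decomposition $P=UDV^H$. From $P^2=P$ we get $V^HU=D^{-1}$. The matrices $F=PFP$ are those of the form $UGV^H$ with $G\in\C^{r\times r}$, and $M+F$ acts on $\Ran P$ as $U^HMU+GD^{-1}$. In terms of the eigenvalues of this $r\times r$ matrix put
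\[
q(G)=\prod_{i\ne j}(\lambda_i-\lambda_j)\prod_{i}\prod_{z\in\mathcal Z}(\lambda_i-z).
\]
This is a nonzero polynomial in $G$. By \eqref{eq:weyl}, Lemma~\ref{lem:max} applies to $\Phi=\varepsilon^2\log|q|$ with $\gamma_j=\varepsilon^2(2r-2j+\#\mathcal Z)$. Let $G_0$ be a maximizer and $F=UG_0V^H$. Then $\|F\|^2\le\gamma_1\le\eta^2$.

Suppose that $q(G_1)=0$. Put $t_0=\|G_0-G_1\|_2$ and $G(t)=G_1+t(G_0-G_1)/t_0$. Since $t$ divides $q(G(t))$,
\[
\Phi(G(t))-\tfrac12\|G(t)\|_2^2=\varepsilon^2\log|t|-\tfrac12|t|^2+g(t)
\]
with $g$ subharmonic. The maximum of $g$ on the circle $|t|=s$ is nondecreasing in $s$, and $\varepsilon^2\log s-s^2/2$ is strictly increasing for $s<\varepsilon$. The left side is maximal at $t_0$, so $t_0\ge\varepsilon$. Thus $q$ has no zero in the open Frobenius ball of radius $\varepsilon$ about $G_0$.

Now take unit vectors $u\in\Ran U$ and $v\in\Ran V$ such that all the numbers $b_i=v^H\Pi_iu$ are nonzero, and let $f(z)=\sum_ib_i/(z-\lambda_i)$. On $\Ran P$ the characteristic polynomial of $M+F+tuv^H$ is $(1-tf(z))\prod_i(z-\lambda_i)$. For $|t|<\varepsilon$ its roots are simple and avoid $\mathcal Z$, so they are holomorphic functions $\lambda_i(t)$. For $t\ne0$ they are the solutions of $f(z)=1/t$. Hence $\lambda_i(t)$ is univalent and omits the points $\lambda_j$, $j\ne i$, and
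\[
\lambda_i(t)=\lambda_i+b_it+b_is_it^2+\cdots,\qquad s_i=\sum_{j\ne i}\frac{b_j}{\lambda_i-\lambda_j}.
\]
We apply three classical theorems on univalent functions \cite[Chapter 2]{Duren}. By Koebe's theorem, omitted points are at distance at least $\varepsilon|b_i|/4$ from $\lambda_i$. By Bieberbach's inequality, $|s_i|\le2/\varepsilon$. By the growth theorem, $|\lambda_i(t)-\lambda_i|\le4|b_it|$ for $|t|\le\varepsilon/2$, so $|f(z)|>1/\tau$ implies $|z-\lambda_i|<4\tau\kappa_i$ for some $i$. The admissible pairs $(u,v)$ are dense, so every matrix $X=PXP$ has norm $\sup|v^HXu|$ over them. This gives (a), (b) and (c).
\end{proof}

For the remaining two lemmas fix $0<\eta<1$ and $L>0$. The constants $c,C,K$ and the error terms in them depend only on $\eta$ and $L$. Put
\[
N=\lceil n^{1/10}\rceil,\qquad h=L/N,\qquad |z|_\infty=\max(|\operatorname{Re}z|,|\operatorname{Im}z|).
\]
For a Gaussian integer $a$, let $Q_a=\{z:|z-ha|_\infty\le h/2\}$. Let $\Gamma$ be the union of the boundaries of the squares $Q_a$ with $|a|_\infty\le4N$. If a matrix $M$ has no eigenvalue on $\Gamma$, we denote its spectral projections for these squares by $P_a$, and we put
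\[
m_a=\operatorname{rank}P_a,\qquad w_a=\|P_a\|_1/m_a\quad(w_a=1\text{ if }m_a=0).
\]
For integers $\rho\ge1$ with $|a|_\infty+2\rho\le4N$ we also need the cutoffs
\[
S_{a,\rho}=\sum_b\varphi\big(|b-a|_\infty/\rho\big)P_b,\qquad \varphi(t)=\min\big(1,(2-t)_+\big).
\]

\begin{lemma}\label{lem:first}
There is a constant $K\ge1$ such that for every $A\in\C^{n\times n}$ there is a matrix $M$, with no eigenvalue on $\Gamma$, for which:
\begin{enumerate}
\item[(a)] $\|M-A\|_p\le(1+3\eta)\,\nu_p$ for all $2\le p\le\infty$;
\item[(b)] $\|P_a\|\le K$, $\|(M-ha)P_a\|\le Kh$ and $\|S_{a,\rho}\|\le K$;
\item[(c)] for every $\ell\times\ell$ square block $\mathcal B$ of Gaussian integers,
\[
\sum_{a\in\mathcal B,\ |a|_\infty\le N}m_aw_a^2\le(1+o(1))\,\frac n\pi\,(\ell+1)^2h^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the length measure on $\Gamma$, normalized to have mass $1$. Let $\psi=h^{-2}\mathbf 1_{Q_0}$ and $\Psi=\psi*\psi$, and write $d^2z$ for area measure. Consider the following functions of a matrix with eigenvalues $\lambda_1,\dots,\lambda_n$:
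\begin{align*}
\Phi_1&=\frac1{2n}\sum_{i,j}\int\log|\lambda_i-\lambda_j-z|\,\Psi(z)\,d^2z,&
\Phi_2&=\sum_i\int\log|\lambda_i-z|\,d\mu(z),\\
\Phi_3&=\frac12\sum_i\log(1+|\lambda_i|^2),&
\Phi_4&=\frac1{2n}\sum_{i\ne j}\log|\lambda_i-\lambda_j|.
\end{align*}
Note that $\frac12\log(1+|\lambda|^2)$ is the logarithmic potential of $\pi^{-1}(1+|z|^2)^{-2}d^2z$. Thus each $\Phi_k$ is an integral, against a positive measure, of logarithms of moduli of polynomials in the matrix entries. They are upper semicontinuous, hence plurisubharmonic. Let $M$ maximize
\[
\Phi_1(M)+\eta\big(\Phi_2(M)+\Phi_3(M)+\Phi_4(M)\big)-\tfrac12\|M-A\|_2^2 .
\]
By \eqref{eq:weyl}, Lemma~\ref{lem:max} applies to $E=M-A$ with $\gamma_j=(n-j+\frac12)/n+3\eta$. The term $\Phi_4$ ensures that $M$ has distinct eigenvalues. Write $M=\sum\lambda_i\Pi_i$ and $\kappa_i=\|\Pi_i\|$.

\emph{Proof of} (a). By Lemma~\ref{lem:max}, the sequence $(\sigma_j(E)^2)$ is weakly majorized by $(\gamma_j)$. The function $t^{p/2}$ is convex and increasing, so for $p<\infty$
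\[
\|E\|_p^2\le\|(\gamma_j)\|_{p/2}\le\Big(n\int_0^1t^{p/2}\,dt\Big)^{2/p}+3\eta\,n^{2/p}\le(1+6\eta)\,\nu_p^2 .
\]
Here we used $n^{2/p}\le2\nu_p^2$, which is the inequality $1+p/2\le2^{p/2}$. For $p=\infty$ we have $\|E\|^2\le\gamma_1\le1+3\eta$.

\emph{Proof of} (b). For $\|F\|_2=1$ and $t>0$ put
\[
\Delta_k(t)=\frac1{2\pi}\int_0^{2\pi}\Phi_k(M+te^{i\theta}F)\,d\theta-\Phi_k(M)\ \ge0 .
\]
The same average increases the penalty by exactly $t^2/2$. Maximality therefore gives
\begin{equation}\label{eq:mean}
\Delta_1(t)\le\frac{t^2}2,\qquad \Delta_2(t)\le\frac{t^2}{2\eta},\qquad\Delta_3(t)\le\frac{t^2}{2\eta}.
\end{equation}
Take $F=uv^H$ with unit vectors $u,v$, and let $f(z)=v^H(z-M)^{-1}u$. Since $\det(z-M-tF)=(1-tf(z))\det(z-M)$, Jensen's formula gives $\Delta_2(t)=\int\log^+|tf|\,d\mu$. With $t=e/s$ we obtain
\[
\mu\{|f|>s\}\le C/s^2\qquad\text{for all }s>0 .
\]
A pole of $f$ on $\Gamma$ would make the left side at least of order $1/s$ as $s\to\infty$. As $u,v$ are arbitrary, no eigenvalue lies on $\Gamma$. Integrating the tail bound gives $\int_{\Gamma'}|f|\,d\mu\le C\mu(\Gamma')^{1/2}$ for measurable $\Gamma'\subset\Gamma$. The length of $\Gamma$ is at most $C/h$, so
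\begin{equation}\label{eq:length}
\int_{\Gamma'}|f|\,|dz|\le C\big(\operatorname{length}(\Gamma')/h\big)^{1/2}.
\end{equation}
The numbers $v^HP_au$ and $v^H(M-ha)P_au$ are the integrals of $f/2\pi i$ and $(z-ha)f/2\pi i$ over $\partial Q_a$, so \eqref{eq:length} gives the first two bounds. In $v^HS_{a,\rho}u$, adjacent squares traverse their common edge in opposite directions. Each edge thus has a coefficient of modulus at most $1/\rho$, and the edges involved have total length $O(\rho^2h)$. So \eqref{eq:length} gives the third bound too.

\emph{Proof of} (c). For small complex $t$, the eigenvalues of $M+tF$ are holomorphic, with derivatives $f_j=\operatorname{tr}(\Pi_jF)$ at $0$. Since $\Psi$ is Lipschitz, its logarithmic potential is $C^2$ and has Laplacian $2\pi\Psi$. By \eqref{eq:mean}, the Laplacians in $t$ of $\Phi_1(M+tF)$ and $\eta\Phi_3(M+tF)$ at $t=0$ are at most $2$. With $\Psi_{ij}=\Psi(\lambda_i-\lambda_j)$ this says
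\[
\sum_{i,j}\Psi_{ij}|f_i-f_j|^2\le\frac{2n}\pi,\qquad
\sum_j\frac{|f_j|^2}{(1+|\lambda_j|^2)^2}\le\frac1\eta .
\]
Fix an eigenvalue $\lambda_i$ in a square $Q_a$ with $|a|_\infty\le N$, and take $F=\Pi_i^H/\kappa_i$, so that $f_i=\kappa_i$. Each pair containing $i$ occurs twice in the first sum. Also $\Psi_{ij}\le h^{-2}$, and $\Psi_{ij}=0$ unless $|\lambda_j|\le4L$. By Minkowski's inequality,
\[
\kappa_i\Big(\sum_j\Psi_{ij}\Big)^{1/2}\le\Big(\sum_j\Psi_{ij}|f_i-f_j|^2\Big)^{1/2}+\Big(\sum_j\Psi_{ij}|f_j|^2\Big)^{1/2}\le\sqrt{\frac n\pi}+\frac Ch .
\]
Thus $\kappa_i^2\le(1+o(1))\,\omega_i\,n/\pi$, where $\omega_i=1/\sum_j\Psi_{ij}$.

Let $I$ index the eigenvalues in the squares that occur in (c). Put $\omega=\sum_{i\in I}\omega_i$ and $g(z)=\sum_{i\in I}\omega_i\psi(z-\lambda_i)$. Then $\int g=\omega$ and
\[
\int g^2=\sum_{i,j\in I}\Psi_{ij}\,\omega_i\omega_j\le\sum_{i,j\in I}\Psi_{ij}\,\omega_i^2\le\omega .
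\]
The function $g$ is supported in a square of side $(\ell+1)h$, so the Cauchy--Schwarz inequality gives $\omega\le(\ell+1)^2h^2$. Finally, $\|P_a\|_1\le\sum_{\lambda_i\in Q_a}\kappa_i$, whence $m_aw_a^2\le\sum_{\lambda_i\in Q_a}\kappa_i^2$. This proves (c).
\end{proof}

We will modify about $h^{-2}$ spectral blocks of $M$, each by about $h$. Even with square--root cancellation, this count alone does not make the total change small. The last lemma gains a further power of $h$.

\begin{lemma}\label{lem:random}
Let $M$ be as in Lemma~\ref{lem:first}. Let $Z_a=P_aZ_aP_a$, $|a|_\infty\le N$, be independent random matrices with mean zero and $\|Z_a\|\le h\log^2n$. Then $\E\|\sum_aZ_a\|=o(1)$.
\end{lemma}

\begin{proof}
We first show that, for some $c>0$ and all unit vectors $u$,
\begin{equation}\label{eq:gain}
\sum_{|a|_\infty\le N}\|P_au\|^2\le CN^{2-c},\qquad\sum_{|a|_\infty\le N}\|P_a^Hu\|^2\le CN^{2-c}.
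\end{equation}
The two proofs are identical, and we give the first. Let $\beta_j=1+\frac12+\dots+\frac1j$. Fix $J$ with $\sum_{j=1}^J\beta_j\ge2\pi K^3J$, and let $\Theta=8^{J+1}$. For $1\le\rho\le N$ define
\[
s(\rho)=\sum_{|a|_\infty\le N+\rho}\|S_{a,\rho}u\| .
\]
We claim that $s(\rho/\Theta)\le s(\rho)/2$ whenever $\Theta$ divides $\rho$.

Fix $a$ with $|a|_\infty\le N+\rho$. Put $\rho_j=8^{-j}\rho$, and let $T_j=S_{a+4\rho_j,\rho_j}$ for $1\le j\le J$. Only projections $P_b$ with $2\rho_j<|b-a|_\infty<6\rho_j$ occur in $T_j$. Hence $T_jS_{a,\rho_i}$ equals $T_j$ for $i<j$ and vanishes for $i\ge j$. Choose unit vectors $v_j$ with $v_j^HT_ju=\|T_ju\|$, and set
\[
x_i=S_{a,\rho_i}u\quad(0\le i<J),\qquad y_j=T_j^Hv_j\quad(1\le j\le J).
\]
Then $y_j^Hx_i$ is $\|T_ju\|$ for $i<j$ and $0$ otherwise. Moreover $\|y_j\|\le K$ and $\|x_i\|\le K\|S_{a,\rho}u\|$, because $S_{a,\rho_i}=S_{a,\rho_i}S_{a,\rho}$ for $i\ge1$. By Hilbert's inequality, the matrix with entries $1/(j-i)$ for $i\ne j$ and $0$ for $i=j$ has norm at most $\pi$. Therefore
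\[
\sum_{j=1}^J\beta_j\|T_ju\|=\sum_{i\ne j}\frac{y_j^Hx_i}{j-i}\le\pi JK^2\|S_{a,\rho}u\| .
\]
We also have $S_{a+4\rho_j,\rho/\Theta}=S_{a+4\rho_j,\rho/\Theta}T_j$, so $\|S_{a+4\rho_j,\rho/\Theta}u\|\le K\|T_ju\|$. As $a$ varies, $a+4\rho_j$ covers all $b$ with $|b|_\infty\le N+\rho/\Theta$. Summing over $a$ gives
\[
s(\rho/\Theta)\sum_{j=1}^J\beta_j\le\pi JK^3s(\rho),
\]
which proves the claim.

Start from the largest power $\rho$ of $\Theta$ not exceeding $N$, for which $s(\rho)\le CN^2$. Iterating gives $s(1)\le CN^{2-c}$ with $c=\log2/\log\Theta$. Since $P_a=P_aS_{a,1}$, we have $\|P_au\|^2\le K^2\|S_{a,1}u\|$, and \eqref{eq:gain} follows.

For fixed $n\times n$ matrices $Z_a$ and independent uniform signs, \cite[Theorem 4.1.1]{Tropp} states that
\[
\E\Big\|\sum\pm Z_a\Big\|\le\sqrt{2v\log(2n)},\qquad v=\max\Big(\Big\|\sum Z_a^HZ_a\Big\|,\Big\|\sum Z_aZ_a^H\Big\|\Big).
\]
In our case $Z_a^HZ_a\le\|Z_a\|^2P_a^HP_a$ and $Z_aZ_a^H\le\|Z_a\|^2P_aP_a^H$. So \eqref{eq:gain} gives $v\le CN^{-c}\log^4n$ for every outcome. By symmetrization, $\E\|\sum Z_a\|\le2\,\E\|\sum\pm Z_a\|=o(1)$.
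\end{proof}

\subsection{Proof of the Proposition}\label{sec:prop}

\begin{proof}
Fix $0<\eta<1$ and define $d>0$ by
\[
\frac{\sqrt3}2\,d^2=(1-\eta)\,\frac\pi n,\qquad\text{that is,}\qquad\frac1d=c_\infty\sqrt{\frac n{1-\eta}} .
\]
For large $n$ we construct a matrix $M'$ such that, for all $2\le p\le\infty$,
\begin{equation}\label{eq:goal}
\|M'-A_n\|_p\le(1+5\eta)\,\nu_p,\qquad\kappa(M')\le\frac{1+o(1)}d,\qquad W(M')\ge(1-o(1))\,\frac d2 .
\end{equation}
The Proposition follows by letting $\eta$ tend to $0$ sufficiently slowly.

Let $M$ be given by Lemma~\ref{lem:first} for $A=A_n$ and $L=R+5$. Since $\|M-A_n\|\le4$, inequality \eqref{eq:weyl} with $f(t)=(t-R-4)_+$ shows that only $o(n)$ eigenvalues of $M$ have modulus larger than $L$. All the others lie in squares $Q_a$ with $|a|_\infty\le N$.

\medskip\noindent\emph{Step 1: making most blocks scalar.}
Consider the indices $a$ with $|a|_\infty\le N$ and $m_a\ge\sqrt n$. For each of them, independently, let $\xi_a=\log n$ with probability $1/\log n$ and $\xi_a=0$ otherwise. Put
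\[
M_1=M+\sum_a(\xi_a-1)(M-ha)P_a .
\]
By Lemma~\ref{lem:first}(b) and Lemma~\ref{lem:random}, $\E\|M_1-M\|=o(1)$. The expectation of $\sum_{\xi_a\ne0}m_a$ is at most $n/\log n$. By Markov's inequality we can fix an outcome with $\|M_1-M\|=o(1)$ and $\sum_{\xi_a\ne0}m_a=o(n)$.

Let $\mathcal G$ be the set of the indices considered that have $\xi_a=0$. The matrix $M_1$ commutes with every $P_a$, and $M_1P_a=haP_a$ for $a\in\mathcal G$. The projection $P=\Id-\sum_{a\in\mathcal G}P_a$ has rank $r\le o(n)+(2N+1)^2\sqrt n=o(n)$.

\medskip\noindent\emph{Step 2: the exceptional eigenvalues.}
Apply Lemma~\ref{lem:crude} to $M_1$, $P$, $\eta$ and $\mathcal Z=\{hb:|b|_\infty\le4N\}$. From now on $F,\varepsilon,\lambda_i,\Pi_i,\kappa_i$ are the objects that it provides. (If $r=0$, we take $F=0$ and there are no $\lambda_i$.) We have $\varepsilon\sqrt n\to\infty$, so $\tau=\varepsilon^{1/2}n^{-1/4}$ satisfies $\tau/\varepsilon\to0$ and $\tau/d\to\infty$. Let
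\[
\mathcal H=\bigcup_iD(\lambda_i,5\tau\kappa_i).
\]
We claim that $\mathcal H\cap Q_b$ has area $o(h^2)$, uniformly for $|b|_\infty\le4N$. If the $i$-th disk meets $Q_b$, then Lemma~\ref{lem:crude}(a) gives
\[
\varepsilon\kappa_i/4\le|\lambda_i-hb|\le h+5\tau\kappa_i .
\]
Once $\tau\le\varepsilon/100$, this implies $\varepsilon\kappa_i\le5h$ and $D(\lambda_i,\varepsilon\kappa_i/8)\subset D(hb,2h)$. The disks $D(\lambda_i,\varepsilon\kappa_i/8)$ are disjoint, again by Lemma~\ref{lem:crude}(a). So the area in question is at most $4\pi h^2(40\tau/\varepsilon)^2$.

\medskip\noindent\emph{Step 3: choosing the other eigenvalues.}
For $a\in\mathcal G$ we have $1\le w_a\le K$, since the nonzero singular values of a projection are at least $1$. We will place the $m_a$ eigenvalues of this block on triangular lattices of side $w_ad$, which requires the area
\[
\alpha_a=\frac{\sqrt3}2\,m_a(w_ad)^2=(1-\eta)\,\frac\pi n\,m_aw_a^2 .
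\]
Fix an odd $\ell$ with $(1-\eta)(1+1/\ell)^2<1-\eta/2$. Call $a$ and $b$ neighbors if $|a-b|_\infty\le(\ell-1)/2$, so that each index has $\ell^2$ neighbors. By Lemma~\ref{lem:first}(c), for large $n$ and every $b$, the sum of $\alpha_a/\ell^2$ over the neighbors $a\in\mathcal G$ of $b$ is at most $(1-\eta/2)h^2$. Inside $Q_b$ we can therefore assign to these neighbors disjoint frames $\{s<|z-hb|_\infty<s'\}$, with the frame of $a$ having area $(\alpha_a+\eta h^2/2)/\ell^2$.

Take the right half of such a frame. Delete the points within distance $h^2$ of its boundary, and the points $z$ for which $z$ or $2hb-z$ lies in $\mathcal H$. This removes area $o(h^2)$, so at least $\alpha_a/(2\ell^2)$ remains. By averaging over translations, some translate of the triangular lattice of side $w_ad$ has at least $m_a/(2\ell^2)$ points in the remaining set. Select $\lceil m_a/(2\ell^2)\rceil$ of these points, together with their reflections in the point $hb$.

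Doing this for all $\ell^2$ neighbors $b$ of $a$ produces a set with centroid $ha$. After discarding fewer than $2\ell^2$ points we have a set $\Lambda_a$ of exactly $m_a$ points. For large $n$ we have $h^2\ge Kd$, and the sets $\Lambda_a$ have the following properties:
\begin{enumerate}
\item[(i)] points of the same set $\Lambda_a$ are at least $w_ad$ apart, and points of different sets are at least $h^2$ apart;
\item[(ii)] $\Lambda_a$ is disjoint from $\mathcal H$;
\item[(iii)] $\Lambda_a\subset D(ha,\ell h)$, and the centroid $z_a$ of $\Lambda_a$ satisfies $|z_a-ha|\le2\ell^3h/\sqrt n$.
\end{enumerate}

\medskip\noindent\emph{Step 4: choosing the eigenvectors.}
For $a\in\mathcal G$ take a reduced singular value decomposition $P_a=UDV^H$, so that $V^HU=D^{-1}$. For a unitary matrix $\Omega$ of order $m_a$ put $X_a=UD^{1/2}\Omega$ and $Y_a=VD^{1/2}\Omega$. Then
\[
X_aY_a^H=P_a,\qquad Y_a^HX_a=\Id,\qquad X_a^HX_a=Y_a^HY_a=\Omega^HD\Omega,
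\]
and $\|X_a\|=\|Y_a\|\le\sqrt K$. We can choose $\Omega$ so that
\begin{equation}\label{eq:gram}
\text{all entries of }\ \Omega^HD\Omega-w_a\Id\ \text{ are }O(n^{-1/6}).
\end{equation}
Indeed, on the unit sphere of $\C^{m_a}$ the function $x^HDx$ is $2K$--Lipschitz and has mean $w_a$. By L\'evy's concentration inequality \cite{Ledoux}, it deviates from $w_a$ by more than $m_a^{-1/3}$ with probability at most $C\exp(-cm_a^{1/3})$. Let $\Omega$ be Haar distributed, with columns $\Omega_j$. A union bound over the vectors $\Omega_j$ and $(\Omega_j+\theta\Omega_k)/\sqrt2$, where $j\ne k$ and $\theta^4=1$, followed by polarization, gives \eqref{eq:gram}.

For each $a$, independently, list $\Lambda_a$ in a uniformly random order $\zeta_1,\dots,\zeta_{m_a}$, and put
\[
Z_a=X_a\,\Diag(\zeta_1-z_a,\dots,\zeta_{m_a}-z_a)\,Y_a^H .
\]
These matrices have mean zero and norm $O(h)$, and $Z_a=P_aZ_aP_a$. By Lemma~\ref{lem:random} we can fix orders with $\|\sum Z_a\|=o(1)$. Denote by $x_\zeta,y_\zeta$ the columns of $X_a,Y_a$ matched with $\zeta\in\Lambda_a$, and define
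\[
M'=M_1+F+\sum_{a\in\mathcal G}\big(Z_a+(z_a-ha)P_a\big)
=\sum_i\lambda_i\Pi_i+\sum_{a\in\mathcal G}\sum_{\zeta\in\Lambda_a}\zeta\,x_\zeta y_\zeta^H .
\]
The last expression is the spectral decomposition of $M'$, and its eigenvalues are distinct by (i) and (ii). By (iii), $\sum_a|z_a-ha|\,\|P_a\|=O(N/\sqrt n)=o(1)$. Hence $\|M'-M\|\le\eta+o(1)$. Together with Lemma~\ref{lem:first}(a) and $n^{1/p}\le\sqrt2\,\nu_p$, this proves the first inequality in \eqref{eq:goal}.

\medskip\noindent\emph{Step 5: the resolvent.}
For $z\in\C$ put
\[
R_0(z)=\sum_{\lambda_i\ne z}\frac{\Pi_i}{z-\lambda_i},\qquad
R_1(z)=\sum_{a\in\mathcal G}\ \sum_{\zeta\in\Lambda_a\setminus\{z\}}\frac{x_\zeta y_\zeta^H}{z-\zeta}.
\]
Let $\theta\in\{\frac12,1\}$, and suppose that $|z-\zeta|\ge\theta w_ad$ for all $a\in\mathcal G$ and $\zeta\in\Lambda_a\setminus\{z\}$. We claim that, uniformly in such $z$,
\begin{equation}\label{eq:res}
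\|R_1(z)\|\le\frac{1+o(1)}{\theta d}.
\end{equation}
The sum over any subset of $\Lambda_a\setminus\{z\}$ has the form $X\,\Diag\big((z-\zeta)^{-1}\big)\,Y^H$, where $X,Y$ consist of columns of $X_a,Y_a$. Its norm is therefore at most $\max|z-\zeta|^{-1}$ times the norm of the corresponding principal submatrix of $X_a^HX_a$.

By (i), at most one set $\Lambda_a$ meets $D(z,h^2/2)$. The others contribute $O(N^2/h^2)=O(n^{2/5})=o(1/d)$ in total. In the remaining set, the points with $|z-\zeta|>d\log n$ contribute at most $K/(d\log n)$. Only $O(\log^2n)$ points are left, so by \eqref{eq:gram} their principal submatrix has norm $w_a+o(1)$. They contribute at most $(w_a+o(1))/(\theta w_ad)$. This proves \eqref{eq:res}.

By (ii), and since $\kappa_i\ge1$ and $\tau/d\to\infty$, for large $n$ we have
\begin{equation}\label{eq:apart}
|\zeta-\lambda_i|\ge5\tau\kappa_i\ge4\tau\kappa_i+Kd\qquad\text{for all }i\text{ and all }\zeta\in\textstyle\bigcup_a\Lambda_a .
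\end{equation}
Let $z$ be an eigenvalue of $M'$. By (i) and \eqref{eq:apart}, the estimate \eqref{eq:res} applies with $\theta=1$. By part (b) or (c) of Lemma~\ref{lem:crude}, $\|R_0(z)\|\le1/\tau=o(1/d)$. So \eqref{eq:reduced} gives $\kappa(M')\le(1+o(1))/d$.

Finally, consider the $n$ open disks $D(\zeta,w_ad/2)$, for $a\in\mathcal G$ and $\zeta\in\Lambda_a$, and $D(\lambda_i,4\tau\kappa_i)$. They are pairwise disjoint by (i), \eqref{eq:apart} and Lemma~\ref{lem:crude}(a). For $z$ outside their union, Lemma~\ref{lem:crude}(c) and \eqref{eq:res} with $\theta=\frac12$ give
\[
\|(z-M')^{-1}\|=\|R_0(z)+R_1(z)\|\le\frac{2+o(1)}d .
\]
If $\|G\|$ is smaller than the reciprocal of this bound, the eigenvalues of $M'+tG$ stay in the union of the disks for $0\le t\le1$. By continuity each disk contains exactly one of them, so $M'+G$ has no multiple eigenvalue. This proves the last inequality in \eqref{eq:goal}.
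\end{proof}

\begin{thebibliography}{99}

\bibitem{armen}
D.~Armentano, C.~Beltr\'an, P.~B\"urgisser, F.~Cucker, and M.~Shub, \emph{A stable, polynomial-time algorithm for the eigenpair problem}, J. Eur. Math. Soc. \textbf{20} (2018), 1375--1437; arXiv:1505.03290.

\bibitem{BGKS}
J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava, \emph{Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time}, Found. Comput. Math. \textbf{23} (2023), 1959--2047.

\bibitem{BKMS}
J.~Banks, A.~Kulkarni, S.~Mukherjee, and N.~Srivastava, \emph{Gaussian regularization of the pseudospectrum and Davies' conjecture}, Comm. Pure Appl. Math. \textbf{74} (2021), 2114--2131.

\bibitem{BBGS}
C.~Beltr\'an, L.~B\'etermin, P.~Grabner, and S.~Steinerberger, \emph{How well-conditioned can the eigenvalue problem be?}, arXiv:2105.07922 (2021).

\bibitem{Bhatia}
R.~Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.

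\bibitem{Colbrook}
M.~J. Colbrook, \emph{Deterministic regularisation of the nonsymmetric eigenproblem}, arXiv:2611.28614 (2026).

\bibitem{Duren}
P.~L. Duren, \emph{Univalent Functions}, Springer, New York, 1983.

\bibitem{GKP}
A.~Glazyrin, R.~Karasev, and A.~Polyanskii, \emph{Covering by planks and avoiding zeros of polynomials}, arXiv:2112.05382 (2021).

\bibitem{KP}
S.~Kwapie\'n and A.~Pe\l czy\'nski, \emph{The main triangle projection in matrix spaces and its applications}, Studia Math. \textbf{34} (1970), 43--68.

\bibitem{Ledoux}
M.~Ledoux, \emph{The Concentration of Measure Phenomenon}, Amer. Math. Soc., Providence, 2001.

\bibitem{OM}
O.~Ortega-Moreno, \emph{The complex plank problem, revisited}, arXiv:2111.03961 (2021).

\bibitem{Tropp}
J.~A. Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn. \textbf{8} (2015), 1--230.

\bibitem{VanLoan}
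C.~Van~Loan, \emph{On estimating the condition of eigenvalues and eigenvectors}, Linear Algebra Appl. \textbf{88/89} (1987), 715--732.

\end{thebibliography}

\end{document}
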